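# A Short Consistency Proof for Virtual Statistics via *k* Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Nelson, and Pei estimate the mean performance of an arrival at time $\tau_0$ by averaging the outputs of the $k$ nearest arrivals from $n$ independent simulation replications. Their main theorem asserts consistency when $k\to\infty$ and $k/n\to0$. We prove it for all such $k$, with arbitrary dependence within a replication, using one deterministic window and the Chebyshev and Cauchy–Schwarz inequalities. We keep their regularity assumption on arrivals, and we interpret the intensity, the mean, and the finite second moment at $\tau_0$ through shrinking windows around $\tau_0$. Some such interpretation is needed: examples show that the printed statement is false if taken literally, as is the asymptotic independence result behind its original proof. We also obtain consistency at almost every time from regular arrivals and integrability of the number of arrivals and of the total absolute output.

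**Keywords:** Simulation, Statistical Analysis • Nearest Neighbors • Queues: Nonstationary

## 1. Introduction

When a simulated system is nonstationary, a long-run average says little about what happens at a particular time. A traveler who reaches airport security at 7:30 a.m., for instance, cares about the delays of passengers who arrive then. Performance conditional on an arrival at time $\tau_0$ is called *virtual performance*, and its mean is denoted by $v(\tau_0)$. Smith and Nelson (2015) estimate it by averaging over a preset time bucket. Lin et al. (2018) pool the arrivals from $n$ independent replications and average the outputs of the $k$ closest to $\tau_0$. Their main result (their theorem 2) is that this $k$-nearest-neighbor ($k$nn) estimator converges in probability to $v(\tau_0)$ when $k\to\infty$ and $k/n\to0$.

The obstacle is that outputs from the same replication are dependent. Lin et al. (2018), whose argument is the only one we know of, proceed in four stages. They show that the neighborhood shrinks almost surely, using the Berry–Esseen and Borel–Cantelli theorems, and deduce that every neighbor is eventually replaced. They then argue that all $k$ neighbors come from distinct replications with probability tending to one. Finally, they invoke the consistency theorem of Devroye (1981) for independent data.

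Our proof uses none of these stages. We take a deterministic window that holds slightly more than $k$ arrivals. The $k$ nearest neighbors make up nearly all of these arrivals. So does the set formed by keeping one arrival from each replication that visits the window. The two sets therefore have nearly the same output sum, and the second sum has independent terms.

This gives Theorem 1, which covers every sequence $k$ in the original statement and requires no mixing or smoothness. It differs from the printed statement in that the intensity, mean, and second moment at $\tau_0$ are specified through shrinking windows. The statement becomes false if any one of these three specifications is dropped.

Comparing a nearest-neighbor estimator with a fixed-window estimator is an old idea; see Moore and Yackel (1977) for densities and Collomb (1980) for regression. Our almost-everywhere extension uses truncation and Lebesgue differentiation in the manner of Devroye (1981). Among related work on dependent data, Xu et al. (2022) study local linear estimators for replicated marked log-Gaussian Cox processes, Shimizu (2024) studies kernel regression under cluster sampling, and Gao et al. (2026) study nearest-neighbor radii under mixing.

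Section 2 explains why the statement needs interpretation, and Section 3 sets up the notation. The proof is in Section 4, followed by a converse and by conditions that are easy to check. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Issues in Stating Consistency for Virtual Performance

An arrival at exactly $\tau_0$ has probability zero, which affects three terms in the theorem.

The first is the *mean*. A conditional expectation given the arrival time is determined only up to a null set of times, so a claim about a particular $\tau_0$ requires a choice of version. The result of Devroye (1981) is itself an almost-everywhere statement. We follow the classical Palm–Khinchin convention of averaging over the arrivals in a window that shrinks to $\tau_0$. Corollary 1 shows that, under the other assumptions, the theorem can hold with no other choice.

The second is the *intensity*. Lin et al. (2018) assume that a window of width $w$ around $t$ is occupied with probability $\lambda_t w+o(w)$, and they call $\lambda_t$ the intensity. We give this word its usual meaning, the expected number of arrivals per unit time. For stationary processes without simultaneous arrivals, the two rates agree by Korolyuk's theorem (Leadbetter 1968). In the present setting they agree wherever $\lambda_t$ is continuous, but they can differ at exceptional times.

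The third is the *finite second moment*. Lin et al. (2018) write $\mathrm E[Y^2(t)]<\infty$ as shorthand for a finite second moment of the $i$th output for each $i$. That condition does not control the outputs near a given time, and under it consistency can fail at every interior time (Example 2). We instead place the moment condition on an arrival at $\tau_0$, whatever its index.

## 3. Problem and Estimator

A replication produces finitely many arrival times $t_1<\cdots<t_M$, with $M$ random, and real outputs $Y_1,\ldots,Y_M$. The times lie in a deterministic interval $J$, which is $(0,T]$ when the run length $T$ is constant. The data $\{(t_{ij},Y_{ij}): i=1,\ldots,M_j,\ j=1,\ldots,n\}$ come from $n$ independent and identically distributed replications.

The $k$nn estimator $\bar V(\tau_0)$ is the average output of the $k=k(n)$ pooled arrivals nearest to $\tau_0\in J$. Any rule may be used to break ties. We set $\bar V(\tau_0)=0$ if there are fewer than $k$ arrivals.

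Let $I_w(t)=(t-w/2,\,t+w/2]$, and let $N^w(t)$ count the arrivals of one replication in this window. For fixed $\tau_0$, define

$$
m_r(w)=\mathrm E\Bigg[\sum_{i:\,t_i\in I_w(\tau_0)}Y_i^{\,r}\Bigg],\qquad r=0,1,2,
$$

so that $m_0(w)=\mathrm E[N^w(\tau_0)]$. The mean output per arrival in the window is $v_w=m_1(w)/m_0(w)$, and the mean virtual performance is

$$
v(\tau_0)=\lim_{w\downarrow0}v_w, \tag{1}
$$

when the limit exists. Theorem 2 restates the result for the definition of $v$ through conditional distributions.

## 4. Asymptotic Consistency of the *k*nn Estimator

We assume throughout the regularity condition of Lin et al. (2018, equation 5): for each $t\in J$ there is $\lambda_t\in(0,\infty)$ such that, as $w\downarrow0$,

$$
\Pr\{N^w(t)\ge1\}=\lambda_tw+o(w)\quad\text{and}\quad\Pr\{N^w(t)\ge2\}=o(w). \tag{2}
$$

That $\lambda_{\tau_0}$ is the intensity at $\tau_0$ means

$$
m_0(w)=\lambda_{\tau_0}w+o(w), \tag{3}
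$$

and that the output has a finite second moment at $\tau_0$ means

$$
\limsup_{w\downarrow0}\ m_2(w)/m_0(w)<\infty. \tag{4}
$$

**Theorem 1.** *Suppose that Equations* (2)–(4) *hold. If $k/n\to0$ as $k,n\to\infty$, then $\bar V(\tau_0)-v_{w_n}\xrightarrow{p}0$ for some deterministic widths $w_n\sim k/(n\lambda_{\tau_0})$. In particular, $\bar V(\tau_0)\xrightarrow{p}v(\tau_0)$ whenever the mean in Equation* (1) *exists.*

**Proof.** By Equation (2), an arrival at any fixed time has probability zero. Hence the nondecreasing function $p(w)=\Pr\{N^w(\tau_0)\ge1\}$ is continuous. It is also positive and tends to zero as $w\downarrow0$, so for large $n$ we can choose $w_n$ with

$$
n\,p(w_n)=k+k^{2/3}.
$$

Then $w_n\to0$ and $n\lambda_{\tau_0}w_n\sim k$. Consider three sets of pooled arrivals:

- $\mathcal W$, all arrivals in the window $I_{w_n}(\tau_0)$;
- $\mathcal F\subseteq\mathcal W$, the first arrival in the window from each replication that has one;
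- $\mathcal K\subseteq\mathcal W$, those of the $k$ nearest neighbors that lie in the window.

Write $\#\mathcal A$ for the size of a set $\mathcal A$ of arrivals and $S(\mathcal A)$ for the sum of its outputs.

The count $\#\mathcal F$ is binomial with mean $k+k^{2/3}$ and variance at most $2k$. By Chebyshev's inequality, the event $G=\{\#\mathcal F\ge k\}$ has probability at least $1-2k^{-1/3}$. Almost surely on $G$, the window contains all $k$ nearest neighbors, so $\#\mathcal K=k$ and $S(\mathcal K)=k\bar V(\tau_0)$. Since $\#\mathcal K\le k$ always and $\mathrm E[\#\mathcal W]=nm_0(w_n)$, it follows with Equation (3) that

$$
\mathrm E[\#\mathcal W],\quad \mathrm E[\#\mathcal F],\quad \mathrm E[\#\mathcal K]\quad\text{are all } k+o(k).
$$

Let $Q$ be the sum of the squared outputs over $\mathcal W$. By Equation (4), $\mathrm E[Q]=nm_2(w_n)=O(k)$. For $\mathcal A=\mathcal F$ and for $\mathcal A=\mathcal K$, the Cauchy–Schwarz inequality gives

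$$
\mathrm E\,|S(\mathcal W)-S(\mathcal A)|\le\sqrt{\mathrm E[\#\mathcal W-\#\mathcal A]\ \mathrm E[Q]}=o(k). \tag{5}
$$

Moreover, $S(\mathcal F)$ is a sum of $n$ independent terms, each a single output or zero, so

$$
\mathrm{Var}[S(\mathcal F)]\le\mathrm E[Q]=o(k^2). \tag{6}
$$

By Equations (5) and (6), consecutive members of the list

$$
S(\mathcal K),\quad S(\mathcal W),\quad S(\mathcal F),\quad \mathrm E[S(\mathcal F)],\quad \mathrm E[S(\mathcal W)]
$$

differ by $o(k)$ in expected absolute value. The last member equals $v_{w_n}\mathrm E[\#\mathcal W]=kv_{w_n}+o(k)$, because $v_w^2\le m_2(w)/m_0(w)$ stays bounded. Thus $\mathrm E\,|S(\mathcal K)/k-v_{w_n}|\to0$. Since $S(\mathcal K)/k=\bar V(\tau_0)$ on $G$ and $\Pr(G)\to1$, the theorem follows. □

**Remark 1.** The proof shows that $\mathrm E[\#(\mathcal K\setminus\mathcal F)]\le\mathrm E[\#\mathcal W-\#\mathcal F]=o(k)$. So all but a vanishing fraction of the neighbors come from distinct replications. The stronger claim that all of them do is false in general (Example 1).

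The consistency proof is now complete, and the rest of this section examines its hypotheses. We first show that Equation (1) is forced.

**Corollary 1.** *Suppose that Equations* (2)–(4) *hold, and let $c$ be a real number. Then $\bar V(\tau_0)\xrightarrow{p}c$ for every sequence with $k\to\infty$ and $k/n\to0$ if and only if $v_w\to c$ as $w\downarrow0$.*

**Proof.** Sufficiency is Theorem 1. For necessity, take $k=\lceil\sqrt n\,\rceil$. Theorem 1 gives $v_{w_n}\to c$ with $w_n\sim1/(\lambda_{\tau_0}\sqrt n)$. As $w\downarrow0$, put $n=\lceil(\lambda_{\tau_0}w)^{-2}\rceil$, so that $w_n\sim w$ and $m_0(w)-m_0(w_n)=o(w)$. The two windows are nested, so the Cauchy–Schwarz inequality gives $m_1(w)-m_1(w_n)=o(w)$, as in Equation (5). Hence $v_w-v_{w_n}\to0$. □

Lin et al. (2018) define the virtual performance $V(t)$ by mixing the conditional distributions of $Y_i$ given $t_i=t$. The weight $q_i(t)$ is the probability that an arrival at $t$ is the $i$th one. To connect this with Theorem 1, we use the following inequality of Korolyuk type. "Almost every" refers to Lebesgue measure unless stated otherwise.

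**Lemma 1.** *Under Equation* (2), *each measure $\Pr\{M\ge i,\ t_i\in\cdot\,\}$ has a density $f_i$, and $f(t)=\sum_if_i(t)\le\lambda_t$ for almost every $t\in J$.*

**Proof.** A finite positive Borel measure that is singular with respect to Lebesgue measure has symmetric derivative $+\infty$ almost everywhere with respect to itself (Rudin 1987, theorem 7.15). The measure in question has upper symmetric derivative at most $\lambda_t<\infty$ at every $t\in J$, so its singular part vanishes. Next, for each integer $\ell$,

$$
\sum_{i\le\ell}\int_{I_w(t)}f_i(s)\,ds\le\Pr\{N^w(t)\ge1\}+\ell\,\Pr\{N^w(t)\ge2\}=\lambda_tw+o(w).
$$

Lebesgue's differentiation theorem gives $\sum_{i\le\ell}f_i(t)\le\lambda_t$ almost everywhere. Let $\ell\to\infty$. □

Thus $q_i(t)=f_i(t)/f(t)$ where $0<f(t)<\infty$. Conditioning on $t_i$ and summing over $i$ yields Campbell's formula,

$$
\mathrm E\Bigg[\sum_{i:\,t_i\in B}g(Y_i)\Bigg]=\int_B\mathrm E[g(V(t))]\,f(t)\,dt, \tag{7}
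$$

for Borel sets $B$ and Borel functions $g\ge0$, with the integrand taken as zero where $f=0$. It extends to signed $g$ when it is finite for $|g|$.

**Theorem 2.** *Suppose that Equation* (2) *holds, and let $v(t)=\mathrm E[V(t)]$ for any version of $V(t)$. If $k/n\to0$ as $k,n\to\infty$, then $\bar V(\tau_0)\xrightarrow{p}v(\tau_0)$ at the following times:*

(a) *every $\tau_0$ at which $v$ is continuous, $\mathrm E[V^2(t)]$ is locally bounded, and Equation* (3) *holds, the last being automatic if $\lambda_t$ is continuous at $\tau_0$;*

(b) *almost every $\tau_0$ in any open interval $U\subseteq J$ for which $\mathrm E\big[\sum_{i:\,t_i\in U}(1+|Y_i|)\big]<\infty$.*

**Proof.** (a) By Equation (7), $v_w$ and $m_2(w)/m_0(w)$ are the $f$-weighted averages of $v(t)$ and $\mathrm E[V^2(t)]$ over $I_w(\tau_0)$. Hence Equations (1) and (4) hold, and Theorem 1 applies. If $\lambda_t$ is continuous at $\tau_0$, then Equation (3) follows from Lemma 1, which gives

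$$
p(w)\le m_0(w)\le w\sup_{t\in I_w(\tau_0)\cap J}\lambda_t .
$$

(b) Consider the integrands in Equation (7) for $g(y)=1$, $g(y)=y\mathbf 1\{|y|\le b\}$, and $g(y)=|y|\mathbf 1\{|y|>b\}$, where $b=1,2,\ldots$. They are countably many and integrable on $U$. So almost every $\tau_0\in U$ is a Lebesgue point of all of them, with finite values, and satisfies $f(\tau_0)\le\lambda_{\tau_0}$. At such a point,

$$
\lambda_{\tau_0}=\lim_{w\downarrow0}\frac{p(w)}w\le\lim_{w\downarrow0}\frac{m_0(w)}w=f(\tau_0)\le\lambda_{\tau_0}.
$$

Thus Equation (3) holds, $f(\tau_0)>0$, and $\mathrm E|V(\tau_0)|<\infty$.

By Theorem 1, the $k$nn average of the truncated outputs $Y_{ij}\mathbf 1\{|Y_{ij}|\le b\}$ converges in probability to $\mathrm E[V(\tau_0)\mathbf 1\{|V(\tau_0)|\le b\}]$. On $G$, truncation changes the estimator by at most $k^{-1}\sum_{\mathcal W}|Y_{ij}|\mathbf 1\{|Y_{ij}|>b\}$. By Equation (7) and $nw_nf(\tau_0)\sim k$, the mean of this bound tends to $\mathrm E[|V(\tau_0)|\mathbf 1\{|V(\tau_0)|>b\}]$. Apply Markov's inequality and let $b\to\infty$. □

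**Remark 2.** Part (b) assumes none of Equations (1), (3), and (4), and it needs no second moments. If $M$ is bounded, its integrability condition follows from the printed assumption that $\mathrm E[Y_i^2]<\infty$ for each $i$.

## 5. Examples

All four examples satisfy the hypotheses printed in Lin et al. (2018). The first concerns their asymptotic independence result. The others show that Equations (4), (3), and (1), respectively, cannot be omitted from the consistency statement.

**Example 1** (Neighbors Need Not Come from Distinct Replications). Let the arrivals be a unit-rate Poisson process on $(0,1]$, with bounded outputs. Given the pooled arrival times, the replication labels are independent and uniform on $\{1,\ldots,n\}$. Given at least $k$ arrivals, the $k$ nearest therefore have distinct labels with the birthday probability

$$
\prod_{\ell=0}^{k-1}\Big(1-\frac\ell n\Big)\le\exp\Big(-\frac{k(k-1)}{2n}\Big).
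$$

For $k=\lceil n^{2/3}\rceil$ this tends to zero, whereas theorem 1 of Lin et al. (2018) asserts that it tends to one.

**Example 2** (A Second Moment for Each Index Is Not Enough). Keep the Poisson arrivals. Put $k_i=2^{i^2}$, let $B_i$ be the set of $t\in(0,1]$ for which the fractional part of $2k_it$ is less than $2^{-i}$, and set $Y_i=k_i^2\,\mathbf 1\{t_i\in B_i\}$. Each $Y_i$ is bounded. Because $B_i$ has length $2^{-i}$, almost every $t$ lies in only finitely many $B_i$, and $\mathrm E[V(t)]$ is finite for such $t$.

Fix any $\tau_0\in(0,1)$, and take $k=\lceil\sqrt n\,\rceil$ along $n=k_i^2$. For large $i$, the window of width $1/(2k_i)$ around $\tau_0$ lies in $(\tau_0/2,1)$. Its pooled count is Poisson with mean $k_i/2$, so with probability tending to one all its arrivals are among the $k_i$ nearest.

The window meets $B_i$ in a set of length $2^{-i}/(2k_i)$, and $f_i(t)=e^{-t}t^{i-1}/(i-1)!$. The number of replications whose $i$th arrival falls in that set is therefore binomial with mean at least

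$$
2^{i^2-i-1}\,\frac{(\tau_0/2)^{i-1}}{e\,(i-1)!}\ \longrightarrow\ \infty .
$$

Hence $\Pr\{\bar V(\tau_0)\ge k_i\}\to1$. The estimator has no finite limit at any $\tau_0\in(0,1)$.

**Example 3** (The Rate Must Be the Mean Intensity). Let $J=(0,2]$ and $\tau_0=1$. For each $r\ge1$, a replication has type $r$ with probability $16^{-r}$, and it then has $4^r$ independent uniform arrivals on $(1+8^{-r},\,1+2\cdot8^{-r})$. With the remaining probability it has a single arrival, uniform on $J$. All outputs of a replication equal one fair random sign, independent of the times.

Equation (2) holds at $t\ne1$ because only finitely many types come near $t$. It holds at $t=1$ because the types that reach $I_w(1)$ have total probability $O(w^{4/3})$. Also $\mathrm E[M]<\infty$, $v_w=0$, and $m_2=m_0$, so Equations (1) and (4) hold with $v(1)=0$.

Take $k=\lceil\sqrt n\,\rceil$ along $n=16^r$. With probability tending to $e^{-16/15}$, exactly one replication has type $r$ and none has a higher type. On this event, all $k=4^r$ neighbors lie within $2\cdot8^{-r}$ of $\tau_0$. Lower types do not reach that range, and the expected number of single arrivals in it is at most $2^{r+1}=o(k)$. So all but $o_p(k)$ of the neighbors share one sign on this event, and

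$$
\liminf_{r\to\infty}\ \Pr\{|\bar V(1)|>1/2\}\ge e^{-16/15}.
$$

**Example 4** (The Window Means Must Converge). Let each replication have one arrival, uniform on $(0,2]$, with output $Y_1=\sin\log|t_1-1|$. At $\tau_0=1$, Equations (2)–(4) hold, but

$$
v_w=\tfrac12\big[\sin\log(w/2)-\cos\log(w/2)\big]
$$

has no limit. By Corollary 1, no value assigned to $v(1)$ makes the consistency statement true, even though the data are bounded and independent.

## 6. Conclusions

Consistency of the $k$nn virtual statistic does not depend on the neighbors becoming independent. It is enough that they differ in $o(k)$ members, on average, from a set containing one arrival per visiting replication. With regular arrivals, and with the intensity and second moment specified by Equations (3) and (4), the estimator is consistent for all $k\to\infty$ with $k/n\to0$ exactly when the window means converge. We have treated deterministic sequences $k$, as in the original theorem. A value of $k$ chosen by cross-validation would require a separate argument.
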